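\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}[1]{\lVert #1\rVert_{\diamond}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Counting communities under unequal noise and corruption]{Counting communities under unequal noise and adversarial corruption via a sharp semidefinite inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

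\begin{abstract}
We give a sequential semidefinite estimator of the number $K$ of communities in a weighted stochastic block model. It lowers the normalized mean gap needed by Oliveira, Cerqueira and Oliveira from order $K^6$ to $(1+\eps)K$. The edge variances may be unknown and arbitrarily unequal. They enter the threshold through a harmonic mean of the row standard deviations $\sigma_i$, and this threshold is exact for the estimator. The estimator tolerates adversarial corruption of the same order as the signal, and for sub-gamma weights it fails with exponentially small probability. The proof rests on the inequality $\E\SDP(X)\le 2\sum_i\sigma_i$, which we prove for every symmetric matrix with independent centered entries. Under a Lindeberg condition it is asymptotically an equality.
\end{abstract}
\maketitle

\section{Introduction}

The stochastic block model \cite{HLL} describes a network whose vertices fall into hidden communities, with the law of each edge depending on the communities of its endpoints. Most methods for finding the communities take their number $K$ as an input, so $K$ has to be estimated first.

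For binary graphs this can be done by sequential goodness-of-fit tests \cite{Lei,JKLW}, by semidefinite programming (SDP) \cite{YSC}, or by counting negative eigenvalues of the Bethe--Hessian \cite{SKZ,LL}. The last method reaches the Kesten--Stigum threshold for fixed parameters and a common expected degree $d>1$ \cite{SZ,DM}. For weighted graphs, Liu and Li \cite{LiuLi} treat variances that are a given function of the means, and Stephan and Massouli\'e \cite{SM} locate the outliers of the weighted nonbacktracking matrix. These results concern uncorrupted data. Work on corrupted graphs, such as \cite{MS,DDNS,MRW,HHMRS}, addresses the detection and recovery of communities.

Our starting point is the paper of Oliveira, Cerqueira and Oliveira \cite{OCO}. They consider a fixed number of equal communities, with mean weight $M_{in}$ inside communities and $M_{out}$ between them. Their centered weights are sub-gamma:
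\begin{equation}\label{eq:subgamma}
\E|X_{ij}|^p\le \frac{p!}{2}\,\frac{w_+}{n}\,(\theta\sqrt{w_+})^{p-2}\quad(p=2,3,\dots),\qquad \theta\to0 .
\end{equation}
Write $\Delta=M_{in}-M_{out}$. Their Theorems 6 and 7 show that a sequential SDP test finds $K$, given an estimator that recovers every label, when
\begin{equation}\label{eq:old}
n\Delta>2(1+\eps)K^4(K+1)^2\sqrt{w_+}.
\end{equation}
(Their statement displays the minimum of this bound and a second one, but the proof uses both.) They ask about unequal sizes, inhomogeneous means and growing $K$. We improve \eqref{eq:old} in a model that allows all three, and we let an adversary alter the data.

We write $J=\one\one^T$ and $\Pi=I-J/n$. For a matrix $A$, the $i$th row is $A_i$, its Euclidean length is $|A_i|$, and the operator norm is $\|A\|$. Loops are discarded, and $A^\circ$ denotes $A$ with its diagonal set to zero. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $0<\eps\le1/10$.

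\begin{assum}\label{a:noise}
The noise $X$ is a symmetric $n\times n$ matrix with zero diagonal. Its entries above the diagonal are independent and centered, with finite variances $\nu_{ij}$. We put
\[
\sigma_i^2=\sum_j\nu_{ij},\qquad \bar\sigma=\frac1n\sum_i\sigma_i .
\]
\end{assum}

\begin{assum}\label{a:mean}
The vertices are partitioned into communities $\mathcal C_1,\dots,\mathcal C_K$, each of size at least $\eps n/K$. The weight matrix is
\[
W=(\mu J+M)^\circ+X,\qquad M_{ij}=B_{ab}\quad(i\in\mathcal C_a,\ j\in\mathcal C_b),
\]
where $\mu\in\R$ and $B\succeq0$, with $B=0$ if $K=1$. The \emph{scale} of the model is $\omega=\omega_0+\bar\sigma+\|M\|>0$. Here $\omega_0\ge0$ is chosen by the statistician and may be zero.
\end{assum}

\begin{assum}\label{a:diffuse}
The noise is \emph{$\eta$-diffuse at scale $\omega$}, meaning that
\begin{equation}\label{eq:diffuse}
\sum_i\Big(\sum_j\E\big[X_{ij}^2;\,|X_{ij}|>\eta\omega\big]\Big)^{1/2}\le\eta n\omega .
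\end{equation}
\end{assum}

This is an averaged Lindeberg condition. It becomes weaker as $\eta$ grows, and it imposes no pattern on the variances.

\subsection{Main results}

\begin{defn}
For a symmetric matrix $A$, let
\begin{align*}
\SDP(A)&=\max\{\langle A,Z\rangle: Z\succeq0,\ Z_{ii}=1\text{ for all }i\},\\
\dn A&=\min\{\tr D: D\text{ diagonal},\ -D\preceq A\preceq D\}.
\end{align*}
\end{defn}

The norm $\dn A$ is at most $\sum_{ij}|A_{ij}|$, by diagonal dominance, and at most $n\|A\|$. We use it to measure corruption. The first result identifies the semidefinite value of the noise.

\begin{theorem}\label{t:value}
Under Assumption \ref{a:noise} alone, for every $n$,
\begin{equation}\label{eq:sharp}
\E\SDP(X)\le2\sum_i\sigma_i .
\end{equation}
If $X$ is $\eta$-diffuse at some scale $\omega\ge\bar\sigma$, then
\begin{equation}\label{eq:limit}
\E\Big|\SDP(X)-2\sum_i\sigma_i\Big|\le C\eta^c\,n\omega .
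\end{equation}
\end{theorem}

Theorem 1 of \cite{OCO} compares $\SDP(X)$ with its value at a Gaussian matrix having the same variances. Theorem \ref{t:value} computes the value, and shows that it depends only on the row sums of the variances. Grothendieck's inequality gives bounds up to constant factors \cite{GV}. The constant $2$ was obtained for homogeneous ensembles in \cite{MS}, with finer estimates for Erd\H os--R\'enyi graphs in \cite{FM}. We know of no earlier proof of \eqref{eq:sharp} or \eqref{eq:limit} for general variances.

A first consequence concerns the test in Theorem 4 of \cite{OCO}. Let $r>s\ge2$. For $q\in\{r,s\}$, let $M_q=M_{out}J+\Delta Z_q$, where $Z_q$ is the $n\times n$ membership matrix of a partition into $q$ equal classes.

\begin{theorem}\label{t:test}
Let Assumption \ref{a:noise} hold with $\sum_i\sigma_i^2\le nw_+$. To test $W=M_s^\circ+X$ against $W=M_r^\circ+X$, reject when $\SDP(W-M_s^\circ)>2(1+\eps)n\sqrt{w_+}$. If
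\[
n\Delta\ge2(1+2\eps)\frac{r(r-1)}{r-s}\sqrt{w_+},
\]
then each of the two error probabilities is at most $1/(2\eps^2n)$.
\end{theorem}

In \cite{OCO} the factor $r(r-1)/(r-s)$ is $r^2s^2$, and \eqref{eq:subgamma} is required. We now turn to the main problem.

\begin{defn}\label{d:est}
Given a symmetric data matrix with zero diagonal, define $\hat K$ as follows.
\begin{enumerate}
\item Subtract from the off-diagonal entries their average, and call the result $A$. Put $\hat\omega=\omega_0+\dn A/n$. If $\hat\omega=0$, output $1$. Otherwise let $t$ be the largest element of $2^{\mathbb Z}$ not exceeding $\eps\hat\omega/10$.
\item Let $\hat Y=\diag(\hat y_i)$, where
\[
\hat\lambda_i=(1+\eps/4)|A_i|+t,\qquad \hat y_i=\hat\lambda_i+\sum_jA_{ij}^2/\hat\lambda_j .
\]
\item For $k\ge1$ put $T_k=(k/\eps)^{C_0}$ and $\beta_k=t/T_k$, where $C_0$ is an absolute constant. Let
\begin{align*}
\Phi_k(\beta)&=\max\{\langle A-\hat Y-\beta I,P\rangle:\ 0\preceq P\preceq\Pi,\ P_{ii}\le T_k/n\text{ for all }i\},\\
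S_k&=\big(\Phi_k(\beta_k)-\Phi_k(2\beta_k)\big)/\beta_k .
\end{align*}
\item Output $\hat K=\min\{k\ge1:S_k<k-1/2\}$.
\end{enumerate}
\end{defn}

The matrix $\hat Y-A$ is a Bethe--Hessian with one parameter per vertex, and $S_k$ counts its delocalized negative directions orthogonal to $\one$. Since $S_k\le n-1$, the procedure solves at most $2n+1$ semidefinite programs of polynomial size. It needs no variances, no label estimates and no upper bound on $K$.

\begin{theorem}[Main theorem]\label{t:main}
There are absolute constants $C_0,C_1$ with the following property. Put $\delta=(\eps/K)^{C_1}$, let $n\ge16\delta^{-2}$, and let Assumptions \ref{a:noise}--\ref{a:diffuse} hold with $\eta=\delta$. If $K\ge2$, suppose that
\begin{equation}\label{eq:signal}
B\succeq(1+\eps)\diag(h_1^{-1},\dots,h_K^{-1}),\qquad h_a=\sum_{i\in\mathcal C_a}\frac1{\sigma_i+\eps\omega}.
\end{equation}
Then, outside an event of probability at most $4\sum_i\sigma_i^2/(\delta n\omega)^2$,
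\[
\hat K(W+E)=K\quad\text{for all symmetric $E$ with zero diagonal and }\dn E\le\delta n\omega .
\]
If also $\E|X_{ij}|^p\le p!\,\omega^p/(2n)$ for all $i,j$ and all integers $p\ge2$, the exceptional probability is at most $e^{-\delta^2n/80}$.
\end{theorem}

The corruption $E$ may depend on $W$. For fixed $K$ and $\eps$ its permitted size has the right order, since $E=-M^\circ$ erases the communities from the mean and has $\dn E\le n\omega$.

\begin{cor}\label{c:oco}
In the model of \cite{OCO}, take $\omega_0=\sqrt{w_+}$. Suppose that $\max\{(3\theta)^{1/3},4n^{-1/2}\}\le\delta$, and that either $K=1$ or
\begin{equation}\label{eq:new}
n\Delta\ge(1+5\eps)K\sqrt{w_+}.
\end{equation}
Then, with probability at least $1-e^{-\delta^2n/80}$, the estimator returns $K$ after every corruption with $\sum_{ij}|E_{ij}|\le\delta n\sqrt{w_+}$.
\end{cor}

The first hypothesis holds eventually for fixed $K$, and it lets $K$ grow like a small power of $\min(n,1/\theta)$. For $K=2$ the constant in \eqref{eq:signal} cannot be lowered by any method. Indeed, with Gaussian noise of variance $w_+/n$ and independent uniform labels, the model is contiguous to one without communities whenever $n\Delta/(2\sqrt{w_+})$ is a constant below $1$ \cite{PWBM}.

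When the variances are unequal, \eqref{eq:signal} can be much weaker than \eqref{eq:new}. For $B=\Delta I$ and small $\eps$, it asks that $\Delta|\mathcal C_a|$ exceed the \emph{harmonic} mean of the $\sigma_i$ over $\mathcal C_a$. The nonbacktracking threshold of \cite{SM} is at least the \emph{quadratic} mean of all the $\sigma_i$. The next result shows that the harmonic mean is the true threshold for our estimator.

\begin{theorem}\label{t:converse}
Fix $K$ and $\eps$. Let Assumptions \ref{a:noise}--\ref{a:diffuse} hold with $n\to\infty$, $\eta\to0$ and all $\sigma_i>0$. Suppose that $B\preceq\diag(1/h_a^0)$, where $h_a^0=\sum_{i\in\mathcal C_a}1/\sigma_i$. Then $\P(\hat K(W)=1)\to1$, and
\[
\SDP(W-\mu J^\circ)=2\sum_i\sigma_i+o_{\P}(n\omega),
\]
which is the value for pure noise.
\end{theorem}

If $\min_i\sigma_i/\omega$ is bounded below, the conditions of Theorems \ref{t:main} and \ref{t:converse} meet as $\eps\to0$.

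\begin{remark}
Several ingredients come from earlier work. The logarithmic barrier of Section \ref{s:value} is that of interior-point methods \cite{HRVW}. The expression \eqref{eq:ybar} occurs in Lehner's formula \cite{Lehner} and in the quadratic vector equation \cite{AEK}. Fan and Montanari \cite{FM} pair a Bethe--Hessian dual witness with locally built primal vectors, and sums over self-avoiding paths are used in \cite{Mas}. Delocalized witnesses give robustness in \cite{MRW}, where the recovered subspace has the correct dimension up to a constant factor. The constraint $0\preceq P\preceq I$ is familiar from sparse principal component analysis \cite{VCLR}, and \cite{YSC} reads $K$ from the trace of an SDP solution.
\end{remark}

\subsection{Organization of the paper}
Sections \ref{s:value} and \ref{s:test} prove Theorems \ref{t:value} and \ref{t:test}. Section \ref{s:K} proves Theorems \ref{t:main} and \ref{t:converse}. Section \ref{s:ex} derives Corollary \ref{c:oco} and gives an example, and Section \ref{s:disc} discusses the limits of the results. Two longer calculations are left to the appendices.

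\section{The value of a random semidefinite program}\label{s:value}

We start with three elementary facts. If $-D\preceq A\preceq D$, then $A=D^{1/2}QD^{1/2}$ with $\|Q\|\le1$. Hence
\begin{equation}\label{eq:bilinear}
|\tr(U^TAV)|\le\dn A\quad\text{if all rows of $U$ and $V$ have length at most }1 .
\end{equation}
In particular, $\dn A$ dominates $|\one^TA\one|$ and $\sum_i|A_i|$, and $\SDP$ is $1$-Lipschitz for this norm. Next, duality gives $\SDP(A)=\min\{\tr D:D\text{ diagonal},\,D\succeq A\}$. If $A$ has zero diagonal, every such $D$ is nonnegative, so
\begin{equation}\label{eq:twosided}
\dn A\le\SDP(A)+\SDP(-A).
\end{equation}
Finally, a function $\varphi$ that is $1$-Lipschitz for $\dn\cdot$ is $2$-Lipschitz in each variable $X_{ij}=X_{ji}$. The Efron--Stein inequality then gives
\begin{equation}\label{eq:ES}
\Var\varphi(X)\le2\sum_i\sigma_i^2 .
\end{equation}

\subsection{The upper bound}
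We choose a dual solution by prescribing the diagonal of its resolvent. Fix positive numbers $\lambda_i$ and put $\Lambda=\diag(\lambda_i)$.

\begin{lemma}\label{l:barrier}
For every symmetric $A$ with zero diagonal there is a unique diagonal matrix $Y(A)\succ A$ such that $G=(Y(A)-A)^{-1}$ has $G_{ii}=1/\lambda_i$ for all $i$. It depends smoothly on $A$. If $\Lambda=I$, then
\[
|\partial_{ik}G_{ij}|\le1\qquad(j\ne i,\ k\ne i),
\]
where $\partial_{ik}$ is the derivative in the variable $A_{ik}=A_{ki}$. The case $j=k$ is included.
\end{lemma}

\begin{proof}
Replacing $A$ by $\Lambda^{-1/2}A\Lambda^{-1/2}$, we may take $\Lambda=I$. On diagonal matrices $Y\succ A$, consider $\tr(Y-A)-\log\det(Y-A)$. This function tends to infinity at the boundary and at infinity. Its gradient is $(1-G_{ii})_i$, and its Hessian $(G_{ij}^2)$ is positive definite. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

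Equip the symmetric matrices with the inner product $\langle U,V\rangle_G=\tr(GUGV)$. Put $\mathsf e_{ij}=e_ie_j^T+e_je_i^T$ and $R_{ij}=\mathsf e_{ij}-\partial_{ij}Y$. Then $\partial_{ij}G=GR_{ij}G$, and this matrix has zero diagonal. Thus $R_{ij}$ is the projection of $\mathsf e_{ij}$ onto the orthogonal complement of the diagonal matrices. Consequently
\[
2\,\partial_{ik}G_{ij}=\langle\mathsf e_{ij},R_{ik}\rangle_G=\langle R_{ij},R_{ik}\rangle_G .
\]
Also, $R_{ij}$ is no longer than $R'=\mathsf e_{ij}-2G_{ij}e_ie_i^T$, and
\[
\langle R',R'\rangle_G=(2+2G_{ij}^2)-8G_{ij}^2+4G_{ij}^2\le2 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Write $Y=Y(X)=\diag(y_i)$ and $H=Y-X\succ0$. Let $\bar Y=\diag(\bar y_i)$, where
\begin{equation}\label{eq:ybar}
\bar y_i=\lambda_i+\sum_j\nu_{ij}/\lambda_j,\qquad\text{so that}\qquad\tr\bar Y=\sum_i(\lambda_i+\sigma_i^2/\lambda_i).
\end{equation}

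\begin{prop}\label{p:mean}
We have $y_i>0$ and $\E y_i\le\bar y_i$. If $|X_{ij}|\le\sqrt{\lambda_i\lambda_j}$ for all $i,j$, then also $\|y_i\|_{L^2}\le3\bar y_i$.
\end{prop}

\begin{proof}
The same rescaling reduces to $\Lambda=I$, where $|G_{ij}|\le1$. Fix $i$. A superscript $j$ will mean that $X_{ij}$ has been replaced by zero. The $(i,i)$ entry of $HG=I$ and Lemma \ref{l:barrier} give
\[
0<y_i=1+\sum_jX_{ij}G_{ij}\le1+\sum_jX_{ij}^2+\xi,\qquad\xi=\sum_jX_{ij}G^j_{ij}.
\]
Since $G^j$ is independent of $X_{ij}$, we have $\E\xi=0$. This proves the bound on the mean.

For $j\ne k$, independence and Lemma \ref{l:barrier} give
\[
\E\big[X_{ij}X_{ik}G^j_{ij}G^k_{ik}\big]=\E\big[X_{ij}X_{ik}(G^j_{ij}-G^{jk}_{ij})(G^k_{ik}-G^{jk}_{ik})\big]\le\nu_{ij}\nu_{ik}.
\]
Thus $\E\xi^2\le\sigma_i^2+\sigma_i^4\le\bar y_i^2$. If all $|X_{ij}|\le1$, the same bound holds for $\E(\sum_jX_{ij}^2)^2$.
\end{proof}

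\begin{proof}[Proof of \eqref{eq:sharp}]
Since $Y\succeq X$, we have $\E\SDP(X)\le\E\tr Y\le\sum_i(\lambda_i+\sigma_i^2/\lambda_i)$. Let $\lambda_i\downarrow\sigma_i$.
\end{proof}

\subsection{Universality}
For a matrix or vector $V$ with $n$ rows, put $\|V\|_H^2=\tr(V^THV)$. Writing $Y(-X)=\diag(y_i^-)$, we have $-X\preceq Y(-X)$, and hence
\begin{equation}\label{eq:Hbound}
\|V\|_H^2\le\sum_i(y_i+y_i^-)|V_i|^2 .
\end{equation}
The next proposition is proved in Appendix \ref{s:paths}. Part (c) gives an approximate solution of $Hg=\Lambda F$, which will be used in Section \ref{s:K}.

\begin{prop}\label{p:paths}
There is an absolute constant $C_*$ with the following property. Let $0<\alpha\le1/2$ and $0<\eta\le\alpha^{C_*}$. Suppose that $|X_{ij}|\le\eta\lambda_i$ and $\alpha_i:=1-\sigma_i^2/\lambda_i^2\ge\alpha$ for all $i,j$. Then:
\begin{enumerate}
\item[(a)] $\E\sum_i|y_i-\bar y_i|\le\eta^c\tr\Lambda$.
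\item[(b)] $\E[\tr Y-\SDP(X)]\le2\sum_i\alpha_i\lambda_i+\eta^c\tr\Lambda$.
\item[(c)] Let $F$ be a deterministic matrix with $n$ rows, each of length at most $1$. There is a random matrix $g$ of the same shape such that, for all $i$ and all $u\in\R^n$,
\begin{gather*}
\E|g_i|^8\le C\alpha^{-4},\qquad\E|u^T(g-F)|^2\le2|u|^2/\alpha,\\
\E\sum_j(1+|g_j|)\,|(Hg-\Lambda F)_j|\le\eta^c\tr\Lambda .
\end{gather*}
\end{enumerate}
\end{prop}

We apply it after a truncation. Let $X$ be $\eta$-diffuse at scale $\omega=1\ge\bar\sigma$. Let $X'_{ij}$ be $X_{ij}1_{\{|X_{ij}|\le\eta\}}$ minus its mean, and put $X''=X-X'$. Denote their row standard deviations by $\sigma_i'$ and $\sigma_i''$. By \eqref{eq:diffuse}, \eqref{eq:sharp} and \eqref{eq:twosided},
\begin{equation}\label{eq:trunc}
|X'_{ij}|\le2\eta,\qquad0\le\sigma_i-\sigma_i'\le\sigma_i'',\qquad\sum_i\sigma_i''\le\eta n,\qquad\E\dn{X''}\le4\eta n .
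\end{equation}
For $\kappa,t\in(0,1/2]$ we set
\begin{equation}\label{eq:objects}
\lambda_i=(1+\kappa)\sigma_i'+t,\qquad Y=Y(X'),\qquad H=Y-X',
\end{equation}
and we compute $\bar Y$ and $y_i^-$ from $X'$. Then $\tr\Lambda\le2n$. Proposition \ref{p:paths} applies to $X'$, with $\alpha=\kappa$ and with $2\eta/t$ in place of $\eta$, provided that $2\eta/t\le\kappa^{C_*}$. Since $\sum_i(\lambda_i-\sigma_i')\le(\kappa+t)n$, we also have
\begin{equation}\label{eq:slack}
\sum_i\alpha_i\lambda_i\le2(\kappa+t)n,\qquad0\le\tr\bar Y-2\sum_i\sigma_i'\le(\kappa+t)n .
\end{equation}

\begin{proof}[Proof of \eqref{eq:limit}]
Rescale so that $\omega=1$, and take $\kappa=t=\eta^{1/(C_*+2)}$. If this exceeds $1/2$, the claim follows from $\SDP(X)\ge0$ and \eqref{eq:sharp}. Otherwise $2\eta/t\le\kappa^{C_*}$. The quantity $|\SDP(X)-2\sum_i\sigma_i|$ is at most
\[
\dn{X''}+\big(\tr Y-\SDP(X')\big)+\sum_i|y_i-\bar y_i|+\Big|\tr\bar Y-2\sum_i\sigma_i\Big| .
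\]
By Proposition \ref{p:paths}, \eqref{eq:trunc} and \eqref{eq:slack}, its mean is at most $Cn\big(\eta+\kappa+t+(2\eta/t)^c\big)$.
\end{proof}

\section{Distinguishing between $r$ and $s$ communities}\label{s:test}

\begin{proof}[Proof of Theorem \ref{t:test}]
\emph{Type I error.} Under the null hypothesis the statistic is $\SDP(X)$. Its mean is at most $2n\sqrt{w_+}$ by \eqref{eq:sharp}, and its variance is at most $2nw_+$ by \eqref{eq:ES}. Apply Chebyshev's inequality.

\emph{Type II error.} Let $P$ project onto the vectors that are constant on each of the $r$ classes and orthogonal to the indicators of the $s$ classes. Then $\tr P\ge r-s$. Also $P\preceq(rZ_r-J)/n$, so $P_{ii}\le(r-1)/n$. Add a nonnegative diagonal matrix to $nP/(r-1)$ to obtain $Z\succeq0$ with unit diagonal. Since $M_r-M_s$ has zero diagonal, $Z_rP=(n/r)P$ and $Z_sP=0$,
\[
\langle M_r-M_s,Z\rangle=\frac{\Delta n^2\tr P}{r(r-1)}\ge2(1+2\eps)n\sqrt{w_+}.
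\]
Under the alternative, the statistic is at least this number plus $\langle X,Z\rangle$. The last term is centered with variance at most $2nw_+$, so Chebyshev's inequality applies again.
\end{proof}

\section{Estimating $K$}\label{s:K}

Rescale so that $\omega=1$. The number $t$ of Definition \ref{d:est} then lies in a deterministic geometric progression of ratio $2$, which we call the grid. Put $\kappa=\eps/4$.

In this section, $\delta$ is any number with $4n^{-1/2}\le\delta\le(\eps/K)^{C_1}$ for which $X$ is $\delta$-diffuse. The symbol $\zeta$ denotes a quantity of the form $(K/\eps)^C\delta^c$, where $c,C$ do not depend on $C_0,C_1$ and may change from line to line. We choose $C_1$ last, so $\zeta$ can be made smaller than any prescribed power of $\eps/K$. By Markov's inequality, a nonnegative variable with mean at most $\zeta n$ is at most $\zeta n$ outside an event of probability $\zeta$, for a new $\zeta$.

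For each grid value $t\in[(\eps/K)^6,\eps]$ we use the objects \eqref{eq:objects}, with truncation at $\eta=\delta$. Proposition \ref{p:paths} applies to them when $C_1$ is large. The following lemma, proved in Appendix \ref{s:diag}, relates them to the observed matrices.

\begin{lemma}\label{l:reduce}
Outside an event of probability $\zeta$, the following holds for every corruption with $\dn E\le2\delta n$. There is $b\in\R$ such that
\begin{equation}\label{eq:scale}
\omega_0+\bar\sigma-\zeta\le\hat\omega\le10,\qquad\dn{M+bJ}\le(5\hat\omega+\zeta)n .
\end{equation}
Moreover, if $\hat Y$ and $H$ are formed with any one grid value $t\in[(\eps/K)^6,\eps]$, then
\begin{equation}\label{eq:decomp}
A-\hat Y=M+bJ-H+N,\qquad\dn N\le\zeta n .
\end{equation}
\end{lemma}

Until Section \ref{s:below} we assume the hypotheses of Theorem \ref{t:main}. For $1\le k<K$, merge the communities into $k+1$ groups, each containing at least $\lfloor K/(k+1)\rfloor\ge K/(4k)$ communities. Each group has at least $\eps n/(4k)$ vertices. Let $U$ be the $n\times(k+1)$ matrix of group indicators, and let $\mathsf h=U^T\diag\big((\sigma_i+\eps)^{-1}\big)U$, which is diagonal. Condition \eqref{eq:signal} and the Cauchy--Schwarz inequality give
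\begin{equation}\label{eq:merge}
M\succeq(1+\eps)U\mathsf h^{-1}U^T,\qquad\mathsf h\succeq h_*I,\quad h_*=\frac{\eps^2n}{32k^2}.
\end{equation}

On the event of Lemma \ref{l:reduce}, the estimator selects $t\in[\eps^6,\eps]$. For $K=1$ this is immediate from \eqref{eq:scale}. For $K\ge2$, take $k=1$. Let $x\perp\one$ equal $1$ on the smaller group and be constant on the other, so that $\|x\|_\infty\le1$. The entry of $\mathsf h$ for a group is at most its size divided by $\eps$. Hence \eqref{eq:merge} gives $\dn{M+bJ}\ge x^TMx\ge\eps^2n/4$. Thus $\eps^2/30\le\hat\omega\le10$, and $\eps^6\le\eps^3/600\le t\le\eps$.

We also record the optimality conditions. Let $P(\beta)$ be an optimizer for $\Phi_k(\beta)$. Inserting each of the two optimizers into the other program gives
\begin{equation}\label{eq:sandwich}
\tr P(2\beta_k)\le S_k\le\tr P(\beta_k).
\end{equation}
The matrix $P=0$ satisfies the diagonal constraints strictly. By Lagrange duality there is a diagonal $D\succeq0$ such that $P(\beta)$ maximizes $\langle\Xi,P\rangle$ over $0\preceq P\preceq\Pi$, where
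\begin{equation}\label{eq:dual}
\Xi=\Pi(A-\hat Y-\beta I-D)\Pi,\qquad\frac{T_k}{n}\tr D=\Phi_k(\beta)-\langle\Xi,P(\beta)\rangle\le\Phi_k(\beta).
\end{equation}
So $P(\beta)$ is the identity on the positive eigenspace of $\Xi$ and vanishes on its negative eigenspace. Finally, \eqref{eq:bilinear} and \eqref{eq:decomp} give $|\langle N,P\rangle|\le T_k\zeta$ for every feasible $P$.

\subsection{Non-overestimation}

\begin{prop}\label{p:over}
On the event of Lemma \ref{l:reduce}, $S_K\le K-3/4$ for every corruption with $\dn E\le2\delta n$.
\end{prop}

\begin{proof}
Let $P=P(\beta_K)$. The range of $M$ consists of vectors that are constant on communities, and $\one$ is such a vector. Hence $\Pi M\Pi$ has rank at most $K-1$, and so does $P^{1/2}MP^{1/2}$. Let $Q$ project onto the range of the latter, and put $P'=P^{1/2}(I-Q)P^{1/2}$. Then
\[
0\preceq P'\preceq P,\qquad\langle M,P'\rangle=0,\qquad\tr P\le K-1+\tr P' .
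\]
The matrix $P'$ is feasible and vanishes on the negative eigenspace of $\Xi$. Since $H,D\succeq0$, \eqref{eq:decomp} gives
\[
0\le\langle\Xi,P'\rangle\le T_K\zeta-\beta_K\tr P' .
\]
Thus $\tr P'\le T_K^2\zeta/t\le1/4$ when $C_1$ is large. Now use \eqref{eq:sandwich}.
\end{proof}

\subsection{Non-underestimation}
We need a space of bounded vectors on which $M-H$ is positive.

\begin{lemma}\label{l:witness}
There is an absolute constant $C_2$, independent of $C_0$ and $C_1$, with the following property. Fix $1\le k<K$ and a grid value $t\in[\eps^6,\eps]$. With probability at least $1-(\eps/k)^3$, there is an $n\times(k+1)$ matrix $V$ with rows of length at most $1$ such that
\[
V^T(M-H)V\succeq(\eps/k)^{C_2}\,nI .
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{p:paths}(c) to $F=\diag\big(\eps/(\sigma_i+\eps)\big)U$. Since $\lambda_i\le(1+\kappa)(\sigma_i+\eps)$,
\[
U^TF=\eps\mathsf h,\qquad F^T\Lambda F\preceq(1+\kappa)\eps^2\mathsf h .
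\]
The entries of $U$ and $\Lambda F$ lie in $[0,1]$. Use their columns as the vector $u$ in (c), and then use the last bound in (c). Outside an event of probability $\zeta$, this gives
\begin{equation}\label{eq:gram}
\|U^T(g-F)\|\le\zeta n,\qquad\|g^THg-F^T\Lambda F\|\le\zeta n .
\end{equation}

Let $R\ge1$. Write $g=\hat g+g'$, where $g'$ keeps the rows of length greater than $R$. By \eqref{eq:Hbound}, Proposition \ref{p:mean} and the eighth-moment bound,
\[
\E\big[\|g'\|_H^2+\|U^Tg'\|\big]\le\sum_i\E\Big[(y_i+y_i^-)\frac{|g_i|^4}{R^2}+\frac{|g_i|^2}{R}\Big]\le\frac{Cn}{\eps^2R}.
\]
So $\|g'\|_H^2$ and $\|U^Tg'\|$ are at most $Cn\eps^{-2}R^{-1/2}$, outside an event of probability $R^{-1/2}$.

Take $R$ to be a large absolute power of $k/\eps$. For large $C_1$, the total exceptional probability is then at most $(\eps/k)^3$. Moreover, these two errors and the two in \eqref{eq:gram} are each at most $10^{-3}\eps^4h_*$. For a unit vector $u\in\R^{k+1}$, put $q=u^T\mathsf hu\ge h_*$. The triangle inequality gives
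\[
|\mathsf h^{-1/2}U^T\hat gu|\ge(1-\eps/20)\eps\sqrt q,\qquad\|\hat gu\|_H\le(1+\eps/5)\eps\sqrt q .
\]
By \eqref{eq:merge},
\[
u^T\hat g^T(M-H)\hat gu\ge\big[(1+\eps)(1-\eps/20)^2-(1+\eps/5)^2\big]\eps^2q\ge\eps^3h_*/3 .
\]
Take $V=\hat g/R$.
\end{proof}

We now fix $C_0=C_2+1$.

\begin{prop}\label{p:under}
Suppose that the event of Lemma \ref{l:reduce} holds, as do the events of Lemma \ref{l:witness} for all $k$ and $t$. Then $S_k\ge k$ for every $k<K$ and every corruption with $\dn E\le2\delta n$.
\end{prop}

\begin{proof}
Let $P=P(2\beta_k)$, and suppose that $\tr P<k$. Since $\|M\|\le1$ and $H\succeq0$, \eqref{eq:decomp} gives $\Phi_k(2\beta_k)\le k+T_k\zeta$. By \eqref{eq:dual}, $\tr D\le(k/T_k+\zeta)n$.

Let $x=Vu$ with $|u|=1$ and $x\perp\one$. Then $\|x\|_\infty\le1$, so
\[
x^T\Xi x\ge n\Big[(\eps/k)^{C_2}-\frac{k+2}{T_k}-\zeta\Big]>0,
\]
because $(k+2)/T_k\le3\eps(\eps/k)^{C_2}$. The matrix $V$ is injective, so its range meets $\one^\perp$ in dimension at least $k$. Thus $\Xi$ has at least $k$ positive eigenvalues, which forces $\tr P\ge k$. This contradiction and \eqref{eq:sandwich} prove the claim.
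\end{proof}

\subsection{The error probability}
So far we have a constant probability of success. Robustness turns it into a high probability.

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\mathcal G$ be the set of values of the noise for which $\hat K=K$ under every corruption with $\dn E\le2\delta n$. There are at most $2/\eps$ grid values in $[\eps^6,\eps]$. By Propositions \ref{p:over} and \ref{p:under}, $X\in\mathcal G$ outside an event of probability
\[
\zeta+\frac2\eps\sum_{k\ge1}(\eps/k)^3\le\frac12 .
\]
Let $\varphi=\varphi(X)$ be the distance from $X$ to $\mathcal G$ in the norm $\dn\cdot$. If $\varphi<\delta n$, then $\hat K=K$ for all $\dn E\le\delta n$. Since $\P(\varphi=0)\ge1/2$, we have $(\E\varphi)^2\le\E\varphi^2/2$. Hence, by \eqref{eq:ES},
\[
\E\varphi^2\le2\Var\varphi\le4\sum_i\sigma_i^2 .
\]
Markov's inequality gives the first bound.

Under the moment hypothesis, $\sigma_i\le1$, so $\E\varphi\le2\sqrt n\le\delta n/2$. Reveal the entries one at a time. The increment of the Doob martingale of $\varphi$ at $X_{ij}$ is at most $2(|X_{ij}|+\E|X_{ij}|)$ in absolute value. Its conditional $p$th absolute moment is therefore at most $4^pp!/(2n)$. Bernstein's inequality for martingales, with variance factor $8n$ and scale $4$, gives
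\[
\P(\varphi-\E\varphi\ge x)\le\exp\Big(-\frac{x^2}{16n+8x}\Big).
\]
Take $x=\delta n/2$.
\end{proof}

\subsection{Below the threshold}\label{s:below}

\begin{proof}[Proof of Theorem \ref{t:converse}]
Take $\delta=\max(\eta,4n^{-1/2})\to0$. First consider the objects \eqref{eq:objects} for any deterministic $\kappa,t\in(0,1/2]$ bounded away from zero. Let $U$ now be the indicator matrix of the $K$ communities, and let $\mathsf h=U^T\Lambda^{-1}U$. Its diagonal entries are of order $n$. By \eqref{eq:trunc} they are at most $h_a^0+o(n)$. Therefore $M\preceq(1+o(1))U\mathsf h^{-1}U^T$.

Apply Proposition \ref{p:paths}(c) to $F=t\Lambda^{-1}U$. As in \eqref{eq:gram},
\[
\sum_i|(Hg-tU)_i|=o_{\P}(n),\qquad g^THg=t^2\mathsf h+o_{\P}(n).
\]
Let $V$ be any matrix with $n$ rows of length at most $1$. Then $Z=t^{-1}\mathsf h^{-1}U^TV$ has bounded Frobenius norm. So, uniformly in $V$,
\[
0\le\|V-gZ\|_H^2=\|V\|_H^2-\tr(V^TU\mathsf h^{-1}U^TV)+o_{\P}(n).
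\]
The trace here is $O(n)$, and we conclude that
\begin{equation}\label{eq:blind}
\sup_V\tr\big(V^T(M-H)V\big)=o_{\P}(n).
\end{equation}

By \eqref{eq:blind}, \eqref{eq:trunc}, \eqref{eq:slack} and Proposition \ref{p:paths}(a),
\[
\SDP(X+M^\circ)\le\tr Y+o_{\P}(n)\le2\sum_i\sigma_i+(\kappa+t)n+o_{\P}(n).
\]
Here $\kappa$ and $t$ may be arbitrarily small constants. Also $\SDP(X+M^\circ)\ge\SDP(X)-K$, because $M\succeq0$ and $\tr M\le K$. With Theorem \ref{t:value}, this proves the assertion about the value.

For the estimator, note that $\|M\|\le\max_a|\mathcal C_a|/h_a^0\le K\bar\sigma/\eps$, since a harmonic mean is at most the arithmetic mean. Hence $\omega_0+\bar\sigma\ge\eps/(2K)$. By \eqref{eq:scale}, with probability tending to one the selected $t$ is among the boundedly many grid values in $[(\eps/K)^6,\eps]$. For each of them, \eqref{eq:decomp} and \eqref{eq:blind} give $\Phi_1(\beta_1)=o_{\P}(1)$. Thus $S_1\le\Phi_1(\beta_1)/\beta_1=o_{\P}(1)$, and $\hat K=1$ with probability tending to one.
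\end{proof}

\section{Examples: sub-gamma and zero-inflated weights}\label{s:ex}

Markov's inequality shows that $X$ is $\eta$-diffuse whenever
\begin{equation}\label{eq:third}
\max_i\sum_j\E|X_{ij}|^3\le\eta^3\omega^3 .
\end{equation}

\begin{proof}[Proof of Corollary \ref{c:oco}]
We have $\sigma_i\le\sqrt{w_+}\le\omega$. Condition \eqref{eq:subgamma} gives \eqref{eq:third} with $\eta^3=3\theta$, and it gives the moment hypothesis of Theorem \ref{t:main}. For $K\ge2$, take $\mu=M_{out}$ and $B=\Delta I$. Put $x=n\Delta/(K\sqrt{w_+})\ge1+5\eps$. Then $\omega\le(2+x)\sqrt{w_+}$, and so
\[
\Delta h_a\ge\frac{x}{1+2\eps+\eps x}\ge\frac{1+5\eps}{1+3\eps+5\eps^2}\ge1+\eps ,
\]
where the last step uses $\eps\le1/10$. This is \eqref{eq:signal}.
\end{proof}

For a sparse example, let each edge be present with probability $d/n$. Give each present edge an independent Gaussian weight, with mean $m_{in}$ inside communities and $m_{out}<m_{in}$ between them. The variance may differ from pair to pair. Suppose that the absolute means and the variances are at most $1$, and take $\omega_0=\sqrt d$. Then \eqref{eq:third} holds with $\eta^3=Cd^{-1/2}$. So Theorem \ref{t:main} applies once $d\ge C\delta^{-6}$, and the degree need not grow with $n$.

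Here $\Delta=d(m_{in}-m_{out})/n$. Suppose that the communities are equal, and that half the vertices of each have $\sigma_i=\sigma$ and half have $\sigma_i=10\sigma$, with $\sigma$ of order $\sqrt d$. As $\eps\to0$, the threshold \eqref{eq:signal} for $n\Delta/K$ tends to $20\sigma/11$. The nonbacktracking threshold of \cite{SM} exceeds $7\sigma$.

\section{Discussion}\label{s:disc}

Theorem \ref{t:main} counts communities under unknown, unequal noise and adversarial corruption, and Theorem \ref{t:converse} locates the point where the estimator stops working. We have not optimized $C_0$ and $C_1$, and the values from our proofs are too large to guide practice.

Two further limits should be noted. First, for sparse graphs the degree must exceed a power of $K/\eps$. For uncorrupted binary graphs of small degree, the results of \cite{SZ,DM} are therefore sharper. Second, Theorem \ref{t:converse} concerns our estimator and the statistic $\SDP$, and it is not an information-theoretic bound. When the individual variances or the weight laws are known, transforming the entries can lower the threshold \cite{GKKZ,PWBM}. We do not know the best threshold when only the row variances can be learned.

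\appendix

\section{Self-avoiding paths and the proof of Proposition \ref{p:paths}}\label{s:paths}

Put $L=\lfloor\eta^{-1/100}\rfloor$, and note that $(1-\alpha)^L\le1/(\alpha L)$. Each error factor below has the form $C\eta^c\alpha^{-C}$, with constants independent of $C_*$. Taking $C_*$ large and decreasing $c$, we write it as $\eta^c$.

Let $a_{ij}=X_{ij}/\lambda_i$ and $p_{ij}=\E a_{ij}^2\le\eta^2$. The $p_{ij}$ are the transition probabilities of a Markov chain that is killed at $i$ with probability $\alpha_i$. For a walk $\gamma$, let $a_\gamma$ and $p_\gamma$ be the products over its steps, and let $e(\gamma)$ be its endpoint. For walks from a given vertex, and for any $j$,
\begin{equation}\label{eq:walks}
\sum_{|\gamma|=\ell}p_\gamma\le(1-\alpha)^\ell,\qquad\sum_\gamma p_\gamma\le\frac1\alpha,\qquad\sum_{|\gamma|\ge1,\ e(\gamma)=j}p_\gamma\le\frac{\eta^2}\alpha .
\end{equation}
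A \emph{path} is a walk with no repeated vertex. Let $\Gamma_i$ be the set of paths from $i$ of length at most $L$, including the trivial one. Products of entries over different sets of edges are orthogonal in $L^2$.

\subsection{Higher moments}
Call a tuple of paths from $i$ \emph{crowded} if some vertex other than $i$ lies on at least three of them.

\begin{lemma}\label{l:crowded}
Let $q\le8$. A tuple in $\Gamma_i^q$ that is not crowded and has $\E[a_{\gamma_1}\cdots a_{\gamma_q}]\ne0$ consists of trivial paths and pairs of identical paths, with different pairs meeting only at $i$. Moreover,
\[
\sum_{\text{crowded}}|\E[a_{\gamma_1}\cdots a_{\gamma_q}]|\le\eta^{1/2}.
\]
\end{lemma}

\begin{proof}
We need only consider tuples in which every edge that occurs is used by at least two paths. Each visited vertex $v\ne i$ then lies on $n_v\ge2$ paths. If $n_v=2$, the two paths have the same edges at $v$. Following a path from its first edge proves the first assertion.

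For a crowded tuple, put $m=\sum_{v\ne i}(n_v-2)\ge1$, the sum being over visited vertices. Its \emph{pattern} is its class under relabelling of the vertices other than $i$.

Each pattern contributes at most $\eta^m$. To see this, select for each $v\ne i$ the step entering $v$ in the first path that contains $v$. These steps form a tree directed away from $i$. Using the last path that contains $v$ gives a second such tree, made of different steps. Let $\tau_1,\tau_2$ be the products of the $a$'s over the two trees. Exactly $m$ steps remain, so
\[
|a_{\gamma_1}\cdots a_{\gamma_q}|\le\eta^m(\tau_1^2+\tau_2^2)/2 .
\]
The mean of $\tau_1^2$ is the product of the $p$'s over its tree. Summing over labels, starting from the leaves, gives at most $1$. The same holds for $\tau_2^2$.

It remains to count patterns. Call $i$ and the vertices with $n_v\ge3$ \emph{special}. There are at most $m+1$ of them. Cut each path at its special vertices, obtaining at most $q(m+1)$ segments in all. A segment that contains a nonspecial vertex coincides, up to reversal, with exactly one other segment. That partner is determined by its path and its orientation, because it starts or ends at the initial vertex of the given segment.

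A pattern is therefore determined by the lengths of the paths, the position or absence of each special vertex in each path, and at most $2q$ choices per segment. The number of patterns is at most $(2q(L+1))^{q(m+1)}\le(32L)^{16m}$. Finally, $\sum_{m\ge1}\big((32L)^{16}\eta\big)^m\le\eta^{1/2}$ for small $\eta$.
\end{proof}

\subsection{An approximate resolvent}
Given $F$ with rows of length at most $1$, define
\begin{equation}\label{eq:g}
g_i=\sum_{\gamma\in\Gamma_i}a_\gamma F_{e(\gamma)} .
\end{equation}
There are $105$ pairings of eight objects, so Lemma \ref{l:crowded} and \eqref{eq:walks} give $\E|g_i|^8\le105\alpha^{-4}+1$. In $u^T(g-F)$, each set of edges comes from at most two paths, so $\E|u^T(g-F)|^2\le2|u|^2/\alpha$. These are the first two bounds in (c).

\begin{lemma}\label{l:equation}
We have $(\bar Y-X)g=\Lambda F+\rho$, where $\|\rho_i\|_{L^{4/3}}\le\eta^c\bar y_i$.
\end{lemma}

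\begin{proof}
Expand $\sum_jX_{ij}g_j$, and split the paths $\gamma\in\Gamma_j$ according to when they visit $i$.

\emph{Paths that avoid $i$.} Prepending $i$ gives a path from $i$. These terms sum to $\lambda_i(g_i-F_i)$, plus a sum over paths of length $L+1$ whose $L^2$ norm is at most $\lambda_i(1-\alpha)^{L/2}$.

\emph{Paths that reach $i$ after two or more steps.} Prepending $i$ gives a cycle through $i$ followed by a path from $i$, with no repeated edge. Each edge set occurs at most twice. By \eqref{eq:walks}, the sum has second moment at most $2\lambda_i^2\eta^2/\alpha^2$.

\emph{Paths whose first step goes to $i$.} These give $\sum_jb_j(g_i-d_j)$. Here $b_j=X_{ij}^2/\lambda_j$, and $d_j$ is the part of \eqref{eq:g} coming from paths that contain $j$ or have length $L$. Separating the paths whose first step goes to $j$, write $d_j=a_{ij}d_j'+d_j''$, with $d_j'$ and $d_j''$ independent of $X_{ij}$. By \eqref{eq:walks},
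\[
\E|d_j'|^2\le1/\alpha,\qquad\E|d_j''|^2\le(1-\alpha)^L+\eta^2/\alpha^2 .
\]
Hence $\E\sum_jb_j|d_j|^2\le\eta^c\bar y_i$. The sum $\Theta=\sum_jb_j$ has mean $\bar y_i-\lambda_i$. Its variance is at most $\eta^2\sigma_i^2$, because $|X_{ij}|\le\eta\lambda_j$. In particular $\|\Theta\|_{L^2}\le\bar y_i$. The Cauchy--Schwarz and H\"older inequalities give
\begin{gather*}
\Big\|\sum_jb_jd_j\Big\|_{L^{4/3}}\le\|\Theta\|_{L^2}^{1/2}\Big(\E\sum_jb_j|d_j|^2\Big)^{1/2}\le\eta^c\bar y_i,\\
\|(\Theta-\E\Theta)g_i\|_{L^{4/3}}\le\eta\sigma_i\|g_i\|_{L^4}\le\eta^c\bar y_i .
\end{gather*}

Altogether, $\sum_jX_{ij}g_j=\lambda_i(g_i-F_i)+(\bar y_i-\lambda_i)g_i-\rho_i$, with $\rho_i$ as claimed.
\end{proof}

\subsection{Proof of Proposition \ref{p:paths}}
Let $V$ be the matrix \eqref{eq:g} for $F=\diag(\sqrt{\alpha_i})$. Then $V_{ii}=\sqrt{\alpha_i}$. We first show that its rows have length close to $1$.

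The quantity $\E|V_i|^2=\sum_{\gamma\in\Gamma_i}p_\gamma\alpha_{e(\gamma)}$ is the probability that the chain from $i$ is killed after at most $L$ steps without repeating a vertex. It is at least $1-(1-\alpha)^L-L^2\eta^2$. The expansion of $\E|V_i|^4$ runs over quadruples with $e(\gamma_1)=e(\gamma_2)$ and $e(\gamma_3)=e(\gamma_4)$. By Lemma \ref{l:crowded}, a contributing quadruple that is not crowded has $\gamma_1=\gamma_2$ and $\gamma_3=\gamma_4$, and its expectation is $p_{\gamma_1}p_{\gamma_3}$. Therefore $\E|V_i|^4\le1+\eta^{1/2}$, and
\begin{equation}\label{eq:unit}
\big\||V_i|^2-1\big\|_{L^2}\le\eta^c .
\end{equation}

\emph{Part (a).} Let $G=H^{-1}$ and $Q=\|V-G\Lambda F\|_H^2$. Since $G_{ii}=1/\lambda_i$, both $\tr(V^T\Lambda F)$ and $\tr(F\Lambda G\Lambda F)$ equal $\sum_i\alpha_i\lambda_i$. With Lemma \ref{l:equation}, this gives
\begin{equation}\label{eq:Q}
Q=\|V\|_H^2-\sum_i\alpha_i\lambda_i=\sum_i(y_i-\bar y_i)|V_i|^2+\sum_i\langle V_i,\rho_i\rangle .
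\end{equation}
Proposition \ref{p:mean} gives $\E(y_i-\bar y_i)\le0$ and $\|y_i-\bar y_i\|_{L^2}\le4\bar y_i$. Also $\tr\bar Y\le2\tr\Lambda$. Using \eqref{eq:unit} for the first sum and H\"older's inequality for the second, we obtain $\E Q\le\eta^c\tr\Lambda$.

The $i$th diagonal entry of $H(V-G\Lambda F)$ is $(y_i-\bar y_i)\sqrt{\alpha_i}+\rho_{ii}$. Let $\Sigma$ be the diagonal matrix of the signs $\pm1$ of these entries. Then $\|\Sigma\|_H^2=\tr Y$, so the Cauchy--Schwarz inequality gives
\[
\sum_i\big|(y_i-\bar y_i)\sqrt{\alpha_i}+\rho_{ii}\big|=\tr\big(\Sigma H(V-G\Lambda F)\big)\le\sqrt{Q\tr Y}.
\]
Take expectations, and use $\E\tr Y\le2\tr\Lambda$ and $\alpha_i\ge\alpha$. This proves (a).

\emph{Part (b).} Let $\hat V$ be $V$ with its rows scaled to unit length. Then $|\hat V_i-V_i|^2\le\big||V_i|^2-1\big|$. By \eqref{eq:Hbound}, \eqref{eq:unit} and Proposition \ref{p:mean} applied to $\pm X$, we have $\E\|\hat V-V\|_H^2\le\eta^c\tr\Lambda$. Since $\hat V\hat V^T$ is feasible for $\SDP(X)$,
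\[
\tr Y-\SDP(X)\le\|\hat V\|_H^2\le2\|V\|_H^2+2\|\hat V-V\|_H^2 .
\]
Now use \eqref{eq:Q}.

\emph{Part (c).} Only the last bound remains. For general $F$, Lemma \ref{l:equation} gives $(Hg-\Lambda F)_i=\rho_i+(y_i-\bar y_i)g_i$. H\"older's inequality handles the terms with $\rho_i$. For the others,
\[
\E\sum_i|y_i-\bar y_i|(1+|g_i|)^2\le\Big(\E\sum_i|y_i-\bar y_i|\Big)^{1/2}\Big(\sum_i4\bar y_i\big\|1+|g_i|\big\|_{L^8}^4\Big)^{1/2},
\]
which is at most $\eta^c\tr\Lambda$ by (a).\qed

\section{The empirical diagonal and the proof of Lemma \ref{l:reduce}}\label{s:diag}

We keep the conventions of Section \ref{s:K}. All exceptional events below depend only on $X$. By Theorem \ref{t:value}, \eqref{eq:twosided} and \eqref{eq:trunc}, outside an event of probability $\zeta$,
\[
\dn X\le(4\bar\sigma+\zeta)n,\qquad\dn{X''}\le\zeta n .
\]
We have $A=X+M^\circ+E+bJ^\circ$, where $b$ is determined by $\one^TA\one=0$. Since $M\succeq0$, we have $\|M^\circ\|\le\|M\|$. Thus
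\[
\dn{bJ^\circ}\le|b|n(n-1)\le\dn{X+M^\circ+E}\le(4\bar\sigma+\|M\|+\zeta)n .
\]
This gives $\hat\omega\le10$ and $|b|\le C/n$. Because $\tr M\le K$ and $n\ge\delta^{-2}$, we can write
\begin{equation}\label{eq:N0}
A=X'+M+bJ+N_0,\qquad\dn{N_0}\le\zeta n .
\end{equation}
The Frobenius norm of $M$ is at most $\sqrt K$, so the rows of $M+bJ$ have total length at most $C\sqrt{Kn}$. Together with \eqref{eq:bilinear}, this gives
\begin{equation}\label{eq:rows}
\sum_i|A_i-X_i'|\le\zeta n .
\end{equation}
Since $|X'_{ij}|\le2\delta$, the variance of $|X_i'|^2$ is at most $4\delta^2\sigma_i'^2$. Hence
\begin{equation}\label{eq:rowconc}
\E\big||X_i'|^2-\sigma_i'^2\big|\le2\delta\sigma_i',\qquad\E\big||X_i'|-\sigma_i'\big|\le2\delta .
\end{equation}
Outside a further event of probability $\zeta$, it follows that $\dn A\ge\sum_i|A_i|\ge(\bar\sigma-\zeta)n$. This is the lower bound on $\hat\omega$. Then \eqref{eq:N0} gives $\dn{M+bJ}\le(\hat\omega+4\bar\sigma+\zeta)n\le(5\hat\omega+\zeta)n$, which completes \eqref{eq:scale}.

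Now fix $t$. Let $\tilde\lambda_i$ and $\tilde y_i$ be given by step (2) of Definition \ref{d:est}, with $X'$ in place of $A$. The map
\[
x\longmapsto\Big(\frac{x_i^2}{(1+\kappa)|x|+t}\Big)_{i\le n}
\]
is $3$-Lipschitz from $\ell^2$ to $\ell^1$, as one sees by differentiating. So \eqref{eq:rows} gives $\sum_i|\hat y_i-\tilde y_i|\le\zeta n$. Next,
\[
\sum_i|\tilde y_i-\bar y_i|\le\sum_i|\tilde\lambda_i-\lambda_i|+\sum_j|X_j'|^2\Big|\frac1{\tilde\lambda_j}-\frac1{\lambda_j}\Big|+\sum_i\Big|\sum_j\frac{X_{ij}'^2-\E X_{ij}'^2}{\lambda_j}\Big| .
\]
The $j$th term of the middle sum is at most $\big||X_j'|^2-\sigma_j'^2\big|/\lambda_j$. By \eqref{eq:rowconc}, the first two sums therefore have mean at most $C\delta n$. The $i$th term of the last sum has mean at most $2\delta\sigma_i'/t$.

Combine these bounds with Proposition \ref{p:paths}(a), and take a union bound over the at most $C\log(K/\eps)$ grid values. Outside an event of probability $\zeta$, we obtain $\sum_i|\hat y_i-y_i|\le\zeta n$ for all of them. Then \eqref{eq:decomp} holds with $N=N_0+Y-\hat Y$.\qed

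\end{document}
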